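# How Stable Is the Stabilized Proximal Point Method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two runs of the Proximal Point Method (PPM) on a convex function never move apart. We ask what remains of this property in the trust-region variant (TRPPM) of Li, Gruntkowska and Richtárik, with radius $t$ and regularization $\lambda$. For small perturbations, we find the exact worst-case modulus of continuity of $K$ steps. Its Hölder exponent is $2^{-K}$, so an initial distance $\delta$ can grow to the size of the radius in about $\log_2\log_2(t/\delta)$ steps. The growth nevertheless stops. Let the initial slopes be at most $G$, and put $\Lambda=\ln(G/(\lambda t))$. For $\Lambda\ge1$, the worst-case distance over all iterations is
$$\sqrt{1+\Lambda/2}\;\delta+\Theta(\Lambda t).$$
The coefficient of $\delta$ is exact, and the second term persists as $\delta\downarrow0$, already for polyhedral functions on the plane. The minimizers found by the two runs are less sensitive: their worst-case distance is $\sqrt{\delta^2+\Theta(\Lambda t^2)}+O(t)$. The upper bounds hold in every dimension and need no smoothness.

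## 1 Introduction

Consider the problem of minimizing a proper, closed and convex function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ that has a minimizer. Many algorithms for this problem are modeled on the iteration
$$x_{k+1}=\operatorname*{arg\,min}_{z\in\mathbb R^d}\Big\{f(z)+\frac\lambda2\|z-x_k\|^2\Big\}.\tag{PPM}$$
Its update map is nonexpansive (Moreau, 1965). An error made at one iteration is therefore never amplified, a fact that underlies the classical theory of inexact proximal methods (Rockafellar, 1976).

Li et al. (2026) proposed to stabilize PPM by confining each step to the Euclidean ball $\mathcal B_t(x_k)$:
$$x_{k+1}=\operatorname*{arg\,min}_{z\in\mathcal B_t(x_k)}\Big\{f(z)+\frac\lambda2\|z-x_k\|^2\Big\}.\tag{TRPPM}$$
They proved that the objective gap contracts linearly while the constraint is active. In that regime the iterates agree with those of the Broximal Point Method (BPM) of Gruntkowska et al. (2025), which is the case $\lambda=0$. These results concern a single run. When two runs are compared, the constraint can have a destabilizing effect.

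**Example 1.1.** Let $\lambda=t=1$ and $f(z)=\max\{3z_1,\ 0.96z_1-0.28z_2,\ -1\}$. The points $x_0=(1,0)$ and $y_0=(0.904,0.028)$ are at distance $0.1$. By Fact B.1, one step sends them to $x_1=(0,0)$ and $y_1=(-0.056,0.308)$. Their distance has more than tripled.

This raises the question studied here: *how far apart can two runs of TRPPM get if they start close together?* We answer it for a fixed number of steps, uniformly over all steps, and for the limit points.

## 2 Contributions

Let $\delta$ bound the initial distance, let $G\ge\lambda t$ bound the initial slopes, and let $\Lambda=\ln(G/(\lambda t))$.

- **The exact modulus of $K$ steps.** One step can turn a small distance $\delta$ into $\sqrt{\delta^2+2t\delta}$, and no more. This worst case can recur at every step until the distance reaches $t$ (Theorem 4.3).

- **A sharp bound for all time.** The worst-case distance is $\sqrt{1+\Lambda/2}\,\delta$ plus a term between $\Lambda t/4$ and $(2\Lambda+6)t$ (Theorem 4.6). As $\delta\downarrow0$, it is of order $\Lambda t$ for every $\Lambda>0$.

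- **Sensitivity of the selected minimizer.** For large $\Lambda$, arbitrarily close initial points can lead to minimizers at distance of order $t\sqrt\Lambda$, and this order is the largest possible (Theorem 4.9).

- **Consequences for BPM.** Without regularization, the separation is unbounded over $1$-Lipschitz functions on the plane. Weak sharp minima restore a logarithmic bound (Corollary 4.10).

Section 3 discusses earlier work, Section 4 states the results, and Section 5 concludes. Notation, lemmas and proofs are in Appendices A–C.

**Table 1.** Worst-case distance between two runs that start within distance $\delta$.

| Quantity | PPM | TRPPM |
|---|---|---|
| Step $K$, as $\delta\downarrow0$ ($G$ unrestricted) | $\delta$ | $\sim2t\,(\delta/(2t))^{2^{-K}}$ |
| All steps ($\Lambda\ge1$) | $\delta$ | $\sqrt{1+\Lambda/2}\,\delta+\Theta(\Lambda t)$ |
| Limit points | $\delta$ | $\sqrt{\delta^2+\Theta(\Lambda t^2)}+O(t)$ |

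## 3 Several meanings of stability

**Ball-constrained steps.** Repeated minimization over balls appears in Carmon et al. (2020) and was developed by Gruntkowska et al. (2025). Richtárik and Li (2026) obtained sharper rates and showed that a larger radius can delay termination. The latter two papers prove that subgradient norms do not increase along a run, which we also use. The summary of contributions in Gruntkowska et al. (2025) describes the broximal operator as firmly nonexpansive at nonterminal points. Example 1.1 shows that this fails in the standard sense for general convex functions.

**Inexact subproblems.** The closest work on BPM is that of Abdikarimova et al. (2026). They allow errors in each step, and bound objective gaps and the time needed to approach the solution set. They thus compare a perturbed run with the solution set, whereas we compare it with another run.

**Sensitivity to initialization.** Nonexpansiveness is the main tool in the stability analysis of smooth gradient methods (Hardt et al., 2016). On nonsmooth functions, subgradient steps can separate nearby points by order $\sqrt K$ step lengths (Bassily et al., 2020). Attia and Koren (2021) study initialization stability, which is the notion used here, and prove that Nesterov's method is exponentially unstable. For clipped gradient steps on smooth convex losses, Kong and Ribero (2024) give a one-step Lipschitz constant of $\sqrt2$.

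**Tools.** Comparing two implicit schemes at different iteration counts goes back to Crandall and Liggett (1971) and Kobayashi (1975). In their estimates the step sizes are given. Here each run determines its own effective step sizes, and the main task is to bound the resulting delay. Our examples use the standard interpolation of first-order data by a maximum of affine functions (see Taylor et al., 2017).

## 4 Stability Theory of TRPPM

Fix $\lambda,t,\delta>0$. Let $\{x_k\}$ and $\{y_k\}$ be two runs of TRPPM on the same function.

**Assumption 4.1.** The function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and attains its minimum. The points $x_0,y_0\in\operatorname{dom}f$ satisfy $\|x_0-y_0\|\le\delta$.

### 4.1 Fixing the horizon $K$

**Definition 4.2.** Let $S_K(\delta)$ be the supremum of $\|x_K-y_K\|$ over all dimensions and all instances satisfying Assumption 4.1. Let
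$$\omega(\delta):=\sqrt{\delta^2+2t\delta},$$
and write $\omega^K$ for the $K$-fold composition of $\omega$.

**Theorem 4.3.** *For every $K\ge1$, we have $S_K(\delta)\le\omega^K(\delta)$. Equality holds whenever $\omega^K(\delta)\le t$, even if the supremum is restricted to polyhedral functions on $\mathbb R^{K+1}$.*

**Remark 4.4 (Speed of separation).** Since $\omega(\delta)\ge\sqrt{2t\delta}$, we have
$$\omega^K(\delta)\ge2t\Big(\frac{\delta}{2t}\Big)^{2^{-K}},$$
and the ratio of the two sides tends to $1$ as $\delta\downarrow0$. The optimal Hölder exponent of $K$ steps is therefore $2^{-K}$. By monotonicity in $\delta$, we also get $S_K(\delta)\ge t$ once $2^K\ge\log_2(2t/\delta)$. For instance, $S_6(2^{-63}t)\ge t$.

### 4.2 Fixing the initial slope

The bound $\omega^K(\delta)$ tends to infinity with $K$. A bound for all $K$ needs only one more condition, which holds, for example, if $f$ is $G$-Lipschitz.

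**Assumption 4.5.** Each of $\partial f(x_0)$ and $\partial f(y_0)$ contains a vector of norm at most $G$, where $G\ge\lambda t$. We put $\Lambda:=\ln\frac{G}{\lambda t}$.

Let $S_{\rm all}(\delta,\Lambda)$ be the supremum of $\|x_K-y_K\|$ over all $K\ge0$, all dimensions, and all instances satisfying Assumptions 4.1 and 4.5.

**Theorem 4.6.** *For all $\delta>0$ and $\Lambda\ge0$,*
$$\sqrt{1+\frac\Lambda2}\;\delta+\frac\Lambda4\,t\ \le\ S_{\rm all}(\delta,\Lambda)\ \le\ \sqrt{1+\frac\Lambda2}\;\delta+(2\Lambda+6)\,t .$$
*The lower bound holds already for $G$-Lipschitz polyhedral functions on $\mathbb R^2$. If $\Lambda\le1/5$, then also $S_{\rm all}(\delta,\Lambda)\le\delta+4\Lambda(\delta+t)$.*

Taking limits gives the following.

**Corollary 4.7.** *For every $\Lambda\ge0$,*
$$\lim_{\delta\to\infty}\frac{S_{\rm all}(\delta,\Lambda)}{\delta}=\sqrt{1+\frac\Lambda2},\qquad \frac{\Lambda t}4\le\lim_{\delta\downarrow0}S_{\rm all}(\delta,\Lambda)\le32\Lambda t .$$

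**Remark 4.8 (Comparison with PPM).** If $G=\lambda t$, the runs are those of PPM, and the theorem gives $S_{\rm all}=\delta$. For every larger $G$, the worst-case distance no longer tends to zero with $\delta$. This is a statement about the whole class, since each individual iterate is continuous in the initial point by Theorem 4.3.

The upper bound comes from pairing iterates according to their objective values. This lets the two iteration counts drift apart. A potential function charges the drift to the squared distance and to the decrease of the logarithm of the slope. The latter is at most $\Lambda$ in total, because the constraint is inactive below slope $\lambda t$. For the lower bound, we lead both runs through a sequence of kinks, which they cross at different iterations.

### 4.3 The limit points

Both runs converge to minimizers $x_\infty$ and $y_\infty$ (Lemma B.2). Let $S_{\lim}(\delta,\Lambda)$ be the supremum of $\|x_\infty-y_\infty\|$ under Assumptions 4.1 and 4.5.

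**Theorem 4.9.** *For all $\delta>0$ and $\Lambda\ge0$,*
$$S_{\lim}(\delta,\Lambda)\le\sqrt{\delta^2+8\Lambda t^2}+6t .$$
*If $\Lambda\ge3$, then, already for $G$-Lipschitz polyhedral functions on $\mathbb R^2$,*
$$S_{\lim}(\delta,\Lambda)\ge\sqrt{\delta^2+\tfrac14(\Lambda-3)t^2}.$$

In particular, the amplification factor $\sqrt{1+\Lambda/2}$ is transient.

### 4.4 The Unregularized Case

For BPM, we use the convention that a step whose ball meets the solution set returns the nearest minimizer.

**Corollary 4.10.**

1. *For all $t,\delta,R>0$, there is a $1$-Lipschitz polyhedral convex function on $\mathbb R^2$ on which two runs of BPM start within distance $\delta$ and end at minimizers at least $R$ apart.*
2. *Let Assumptions 4.1 and 4.5 hold, and suppose that $f(x)-\min f\ge\alpha\operatorname{dist}(x,\operatorname{arg\,min}f)$ for all $x$, where $0<\alpha\le G$. Then, for every $\lambda\in[0,\alpha/t]$, the runs obey the upper bounds of Theorems 4.6 and 4.9 with $\Lambda$ replaced by $\ln(G/\alpha)$.*

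## 5 Conclusion

A trust region makes the proximal iteration very sensitive to perturbations that are small compared with its radius. The quadratic term limits the total effect through the single parameter $\ln(G/(\lambda t))$. We determined the exact modulus for small perturbations, the exact amplification factor for large ones, and the order of the additive terms. We did not determine the optimal constants in those additive terms. The planar examples use very long runs, and we made no attempt to minimize their length.

## A Notation

Replacing $f$ by $z\mapsto f(tz)/(\lambda t^2)$ divides distances by $t$ and subgradients by $\lambda t$. Except in Fact B.1 and Section C.8, we therefore take
$$\lambda=t=1,\qquad G=e^\Lambda .$$
We write $s_+=\max\{s,0\}$ and
$$n_k=x_k-x_{k+1},\qquad F_k=f(x_{k+1}),\qquad m_l=y_l-y_{l+1},\qquad E_l=f(y_{l+1}),$$
$$D_{k,l}=\|x_k-y_l\|,\qquad\Delta_{k,l}=F_k-E_l .$$
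Note that the function values are taken one step ahead. By Fact B.1, we can fix numbers $A_k,B_l\ge1$ with
$$A_kn_k\in\partial f(x_{k+1}),\qquad B_lm_l\in\partial f(y_{l+1}).$$
All steps have length at most $1$. If $A_k>1$, then $\|n_k\|=1$, and if $B_l>1$, then $\|m_l\|=1$. A *step function* has finitely many pieces.

## B Facts and Lemmas

### B.1 Facts

**Fact B.1 (Optimality condition; cf. Li et al., 2026, Appendix B).** Let $x\in\operatorname{dom}f$ and $\lambda\ge0$. A point $u\in\mathcal B_t(x)$ minimizes $f+\frac\lambda2\|\cdot-x\|^2$ over $\mathcal B_t(x)$ if and only if $(\lambda+c)(x-u)\in\partial f(u)$ for some $c\ge0$, with $c=0$ when $\|x-u\|<t$.

This is the subdifferential sum rule, which applies because the interior of the ball meets $\operatorname{dom}f$.

### B.2 Lemmas for the Upper Bounds

Both lemmas below remain valid when the two runs are exchanged.

**Lemma B.2 (Basic inequalities).** *Let Assumption 4.1 hold. For $k,l\ge0$ and $z=x_{k+1}-y_{l+1}$,*
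$$A_{k+1}\|n_{k+1}\|^2\le F_k-F_{k+1}\le A_k,\tag{1}$$
$$B_l\langle m_l,z\rangle\le\Delta_{k,l}\le A_k\langle n_k,z\rangle,\tag{2}$$
$$D_{k+1,l}^2-D_{k,l}^2\le1-2\Delta_{k,l}/A_k,\tag{3}$$
$$D_{k,l+1}^2-D_{k,l}^2\le1+2\Delta_{k,l}/B_l,\tag{4}$$
$$D_{k+1,l+1}^2-D_{k,l}^2\le2\langle m_l-n_k,z\rangle\le2\Delta_{k,l}\Big(\frac1{B_l}-\frac1{A_k}\Big).\tag{5}$$
*The sequence $\{A_k\}$ is nonincreasing and eventually equals $1$, and $\{x_k\}$ converges to a minimizer. Under Assumption 4.5, $A_0\le G$.*

**Lemma B.3 (Distance and delay).** *Let Assumptions 4.1 and 4.5 hold, and let $H\ge2$. Suppose that the indices $K,L\ge0$ satisfy $A_K>1$ and $\Delta_{K,L}\ge H-1$. Then, for some $0\le l\le L$,*
$$D_{K,l}^2+2H(K-l)\le\delta^2+\frac{(H+1)(H+3)}2\,\Lambda+H+1.\tag{6}$$
*If $\Delta_{K,L}=H-1$, one can take $l=L$.*

### B.3 Lemmas for the Lower Bounds

The next lemma reduces the construction of examples to a scalar problem. In it, $\tau$ and $\beta$ are the components of $x_k-y_k$ along and across the current gradient.

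**Lemma B.4 (Planar realization).** *Let $j:[\tau_0,\tau_1]\to\mathbb Z$ be a step function such that $w(\tau):=\tau-j(\tau)$ has $\inf w>-1$. Let $\beta_0>0$, and suppose that*
$$\beta(\tau)^2:=\beta_0^2-2\int_{\tau_0}^\tau w>0\ \text{ for all }\tau,\qquad\int_{\tau_0}^{\tau_1}\frac{d\tau}{1+w(\tau)}<\Lambda .$$
*Take $\beta>0$. Then there are an $e^\Lambda$-Lipschitz polyhedral convex function on $\mathbb R^2$ with a minimizer, two runs, and an index $K$ such that*
$$\|x_0-y_0\|^2=\tau_0^2+\beta_0^2,\qquad\|x_K-y_K\|^2=\tau_1^2+\beta(\tau_1)^2,\qquad\|x_\infty-y_\infty\|=\beta(\tau_1).$$

**Lemma B.5 (Averaging).** *For every interval $[\tau_0,\tau_1]$ and all $\eta,\varepsilon>0$, there is an integer-valued step function $j$ such that $w(\tau)=\tau-j(\tau)$ satisfies $w\ge\eta-1$ and*
$$\int_{\tau_0}^\tau w\le\eta(\tau-\tau_0)\ \text{ for all }\tau,\qquad\int_{\tau_0}^{\tau_1}\frac{d\tau}{1+w}\le\Big(\frac1{\eta+1/2}+\varepsilon\Big)(\tau_1-\tau_0).$$

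## C Proofs of Lemmas and Theorems

### C.1 Proof of Theorem 4.3

**Upper bound.** Since $\omega$ is increasing, it suffices to treat one step. By symmetry, assume $\Delta_{0,0}\ge0$, and let $z=x_1-y_1$. If $A_0=1$, then (5) gives $\|z\|\le\delta$. Otherwise $\|n_0\|=1$, and $\langle n_0,z\rangle\ge0$ by (2). Hence
$$\|z\|^2+1\le\|z+n_0\|^2=\|x_0-y_1\|^2\le(\delta+1)^2 .$$

**Lower bound.** Assume $\omega^K(\delta)\le1$. Let $e_0,\dots,e_K$ be an orthonormal basis of $\mathbb R^{K+1}$, and set $x_0=0$ and $y_0=\delta e_0$. Write $y_k-x_k=\delta_ku_k$ with $\delta_k>0$ and $\|u_k\|=1$. For $k<K$, choose $c_k\in(\frac1{1+\delta_k},1)$ and define
$$v_k=c_ku_k+\sqrt{1-c_k^2}\,e_{k+1},\qquad x_{k+1}=x_k+v_k,\qquad y_{k+1}=y_k+u_k .$$
Inductively, $u_k\in\operatorname{span}(e_0,\dots,e_k)$, so $\|v_k\|=1$. Moreover,
$$\delta_{k+1}u_{k+1}=(1+\delta_k)u_k-v_k,\qquad\delta_{k+1}^2=(1+\delta_k)^2+1-2c_k(1+\delta_k).\tag{7}$$
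Thus $\delta_{k+1}<\omega(\delta_k)$, and taking each $c_k$ near its lower limit brings $\delta_K$ arbitrarily close to $\omega^K(\delta)$. For $k<K$, we have $\delta_k(1+\delta_k)<\omega(\delta_k)^2\le1$, so $c_k>\delta_k$.

By (7), $u_{k+1}$ has positive inner product with both $u_k$ and $v_k$. The same holds for every $u_j$ with $j>k$, because $u_{j+1}$ is a positive multiple of $u_j$ plus a multiple of $e_{j+1}$. It therefore holds, for $j>k$, for the vectors
$$y_j-x_j=\delta_ju_j,\qquad x_{j+1}-y_j=(c_j-\delta_j)u_j+\sqrt{1-c_j^2}\,e_{j+1}.$$
List the points $x_1,y_1,\dots,x_K,y_K$ as $p_1,\dots,p_{2K}$, and let $s_i$ be the unit step by which $p_i$ was reached. Summing consecutive differences gives
$$\langle s_i,p_j-p_i\rangle>0\qquad(j>i).$$

For $i=2K,\dots,1$, define $\ell_i(z)=b_i-a_i\langle s_i,z-p_i\rangle$ as follows. First choose $b_i\ge0$ with $b_i\ge\ell_j(p_i)$ for all $j>i$. Then choose $a_i\ge1$ so large that $\ell_i(p_j)\le b_j$ for all $j>i$. The function $f=\max\{-1,\ell_1,\dots,\ell_{2K}\}$ is polyhedral and bounded below, so it has a minimizer. It satisfies $f(p_i)=\ell_i(p_i)$, and hence $-a_is_i\in\partial f(p_i)$. By Fact B.1, both sequences are runs of TRPPM. ∎

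### C.2 Proof of Theorem 4.6

Put $\kappa=1+\Lambda/2$. By (5), whenever $D_{k+1,k+1}>D_{k,k}$, we may name the runs so that
$$\Delta_{k,k}>0\quad\text{and}\quad A_k>B_k\ge1.\tag{8}$$

**Upper bound.** It suffices to bound $D_{k+1,k+1}$ at indices where the distance increases. For $k=0$, it is at most $\delta+2$. For $k\ge1$, assume (8) and put $K=k-1$, $L=k$. Then $A_K>1$, and $\Delta_{K,L}>1$ by (1).

Let $H=2+\delta/\sqrt\kappa$. We claim that (6) holds for some $l\le L$. If $\Delta_{K,L}\ge H-1$, this is Lemma B.3. Otherwise, apply that lemma with $H'=\Delta_{K,L}+1\in(2,H)$ and $l=L$. Since $K-L=-1$, the resulting inequality remains true when $H'$ is increased to $H$.

Steps have length at most $1$, and $D_{K,l}\le(D_{K,l}^2+H^2)/(2H)$. Therefore
$$\begin{aligned}
D_{k+1,k+1}&\le D_{K,l}+(K-l)+4\\
&\le\frac{\delta^2}{2H}+\frac{\kappa H}2+\Lambda+\frac{3\Lambda}{4H}+\frac12+\frac1{2H}+4\\
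&\le\sqrt\kappa\,\delta+\frac{15}8\Lambda+\frac{23}4 .
\end{aligned}$$

**Upper bound for $\Lambda\le1/5$.** Fix $N$, and let $\bar D=\max_{k\le N}D_{k,k}$ and $J=\lfloor\bar D\rfloor+1$. Consider $k<N$ at which the distance increases, and assume (8). Put
$$z=x_{k+1}-y_{k+1},\qquad p=\Delta_{k,k}/A_k,\qquad\sigma=\Delta_{k,k}-B_k\langle m_k,z\rangle .$$
By (2), $\sigma\ge0$ and
$$0<p\le\langle n_k,z\rangle=\langle n_k,x_k-y_k\rangle-1+\langle n_k,m_k\rangle\le D_{k,k}\le J .$$
The subgradient inequality at $y_{k+1}$, evaluated at $x_{k+J+1}$, gives $F_k-F_{k+J}\le\sigma+JB_k$. If $A_{k+J}>1$, the left side is at least $JA_{k+J}$ by (1). If $A_{k+J}=1$, then $A_{k+J}\le B_k$. In both cases,
$$\sigma\ge J(A_{k+J}-B_k)_+\ge p(A_{k+J}-B_k).$$
The first inequality of (5) now yields
$$D_{k+1,k+1}^2-D_{k,k}^2\le\frac2{B_k}\big(p(A_k-B_k)-\sigma\big)\le2D_{k,k}(A_k-A_{k+J}).$$
Allowing for either naming of the runs, we obtain, for every $k<N$,
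$$D_{k+1,k+1}\le D_{k,k}+(A_k-A_{k+J})+(B_k-B_{k+J}).$$
Summation gives $\bar D\le\delta+2J(e^\Lambda-1)$. Since $J\le\bar D+1$,
$$\bar D+1\le\frac{\delta+1}{3-2e^\Lambda}\le(1+4\Lambda)(\delta+1).$$
The last inequality holds at $\Lambda=0$ and $\Lambda=1/5$, and in between by convexity.

**Lower bound.** The case $\Lambda=0$ is immediate, so let $\Lambda>0$. Set
$$\tau_0=\frac\delta{\sqrt\kappa},\qquad\beta_0=\tau_0\sqrt{\frac\Lambda2},\qquad\tau_1=\tau_0+\Big(\frac{\tau_0}2+\frac14\Big)\Lambda .$$
Then $\tau_0^2+\beta_0^2=\delta^2$ and $\tau_1=\sqrt\kappa\,\delta+\Lambda/4$. Let $\eta>0$ solve $\eta(\eta+\frac12)=\tau_0^2/4$. Then $\eta+\frac14>\tau_0/2$, so
$$\tau_1-\tau_0<(\eta+\tfrac12)\Lambda,\qquad2\eta(\tau_1-\tau_0)<\beta_0^2 .$$
For small $\varepsilon$, the step function of Lemma B.5 thus meets the hypotheses of Lemma B.4. The resulting runs satisfy $\|x_K-y_K\|\ge\tau_1$. ∎

### C.3 Proof of Theorem 4.9

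**Upper bound.** Let $I$ and $J$ be the first indices with $A_I=1$ and $B_J=1$. By symmetry, assume $F_I\ge E_J$. Let $L\le J$ be the first index with $E_L\le F_I$.

We first show that $D_{I+i,L+i}$ is nonincreasing in $i\ge0$. We have $A_{I+i}=1$. If $B_{L+i}=1$, the right side of (5) vanishes. If $B_{L+i}>1$, then (1) gives $E_L-E_{L+i}\ge i\ge F_I-F_{I+i}$. Hence $\Delta_{I+i,L+i}\ge0$, and the right side of (5) is nonpositive. It follows that
$$\|x_\infty-y_\infty\|\le D_{I,L}.$$

Put $M=\delta^2+\frac{15}2\Lambda+11$. Since $\sqrt{11}+2<6$, it suffices to prove $D_{I,L}\le\sqrt M+2$. This is clear if $\max\{I,L\}\le1$. Two cases remain.

- **$I\ge L$ and $I\ge2$.** Since $A_{I-1}>1$, we have $\Delta_{I-2,L}\ge1$. Lemma B.3 with $H=2$ gives $l\le L$ with $D_{I-2,l}^2+4(I-l)\le M$. As $\Delta_{I,i}<0$ for $i<L$, inequality (4) gives
$$D_{I,L}^2\le(D_{I-2,l}+2)^2+L-l\le(\sqrt M+2)^2 .$$

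- **$L>I$ and $L\ge2$.** Since $B_{L-1}>1$, we have $E_{L-2}\ge E_{L-1}+1>F_I+1$. Lemma B.3 with $H=2$ and the runs exchanged gives $k\le I$ with $D_{k,L-2}^2+4(L-k)\le M$. As $\Delta_{i,L}\ge0$ for $i\le I$, inequality (3) gives
$$D_{I,L}^2\le(D_{k,L-2}+2)^2+I-k\le(\sqrt M+2)^2 .$$

**Lower bound.** Let $N=\lfloor\Lambda/2-1/4\rfloor$. We apply Lemma B.4 with $\tau_0=0$, $\beta_0=\delta$ and $\tau_1=N+\frac14$.

On $[0,\frac14]$, use Lemma B.5 with $\eta=\min\{\delta^2,\frac14\}$ and small $\varepsilon$. On this interval, $\beta^2\ge\delta^2-\eta/2>0$, and the integral of $1/(1+w)$ is less than $\frac12$.

On $(i-\frac34,i+\frac14]$, for $i=1,\dots,N$, set $j=i$. Here $w$ runs from $-\frac34$ to $\frac14$. Hence $\beta^2$ never falls below its value at the left endpoint, and it gains $\frac12$ over the interval. The integral of $1/(1+w)$ over the interval is $\ln5<2$.

The total integral is less than $\frac12+2N\le\Lambda$, and
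$$\beta(\tau_1)^2\ge\delta^2-\frac18+\frac N2\ge\delta^2+\frac{\Lambda-3}4 .\qquad∎$$

### C.4 Proof of Lemma B.2

The subgradient inequalities at $x_{k+2}$ and $x_{k+1}$ give (1). Those at $y_{l+1}$ and $x_{k+1}$ give (2). Since $x_k-y_l=z+n_k-m_l$ and $x_{k+1}-y_l=z-m_l$,
$$D_{k,l}^2-D_{k+1,l}^2=2\langle n_k,z\rangle+\|n_k-m_l\|^2-\|m_l\|^2\ge2\Delta_{k,l}/A_k-1 .$$
This is (3), and (4) is symmetric. Expanding $\|z+n_k-m_l\|^2$ and using (2) gives (5).

If $A_{k+1}>1$, then (1) reads $A_{k+1}\le F_k-F_{k+1}\le A_k$. This proves monotonicity. Since $f$ is bounded below, it also shows that $A_k=1$ eventually. From then on the run is a run of PPM, which converges to a minimizer (Rockafellar, 1976). Finally, if $A_0>1$, then $A_0\le f(x_0)-f(x_1)\le G$. ∎

### C.5 Proof of Lemma B.3

**Three scalar functions.** Put
$$h=\frac{H+1}2\ge\frac32,\qquad C=2h(h+1)=\frac{(H+1)(H+3)}2,\qquad c_0=h^2+(h-1)^2 .$$
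Define the nondecreasing functions
$$\chi(s)=c_0-(2h-\max\{s,h\})_+^2,\qquad\xi(s)=c_0-H-(H-s)_+^2,$$
$$\psi(s)=\begin{cases}(s-1)_+^2,&s\le h+1,\\[2pt]h^2+C\ln\frac s{h+1},&s\ge h+1.\end{cases}$$
For $s>0$, we have $\psi'(s)=\min\{2(s-1)_+,\,C/s\}$. Thus $\psi'\le2h$, and $s\psi'(s)$ is nondecreasing and at most $C$. Also $s\xi'(s)\le H^2/2\le C$. Consequently,
$$\psi(\rho s)\le\psi(s)+C\ln\rho,\qquad\xi(\rho s)\le\xi(s)+C\ln\rho\qquad(s\in\mathbb R,\ \rho\ge1).\tag{9}$$
All three functions equal $(h-1)^2$ at $s=h$. We have $\xi'\ge\max\{\chi',\psi'\}$ for $s<h$, and $\xi'\le\min\{\chi',\psi'\}$ for $s>h$. On $[h,h+1]$, we have $\chi-\psi=2(s-h)(h+1-s)$. Therefore
$$\xi\le\min\{\chi,\psi\}\ \text{ on }\mathbb R,\qquad\psi\le\chi\ \text{ on }(-\infty,h+1].\tag{10}$$

Next, for every $r>0$,
$$1+2q-2H\le\psi(q+r)-\psi(q+r+1)\qquad(q\le0),\tag{11}$$
$$2q(1-1/r)\le\psi(q+r)-\psi(q+1)\qquad(0\le q\le h),\tag{12}$$
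$$1-2q/r+2H\le\psi(q+r)-\psi(q)\qquad(q\ge h).\tag{13}$$
Inequality (11) follows from $\psi'\le2h$ and $1+2h\le4h-2=2H$.

In (12), the right side minus the left side equals $\int_1^r\big(\psi'(q+v)-2q/v^2\big)\,dv$. For $v\le1$, the integrand is nonpositive because $\psi'(q+v)\le2q$. For $v\ge1$, it is nonnegative because $2(q+v-1)\ge2q$ and $2q(q+v)/v^2\le2q(q+1)\le C$.

For (13), put $r'=rh/q$. Monotonicity of $s\psi'(s)$, followed by (12) at $q=h$, gives
$$\psi(q+r)-\psi(q)\ge\psi(h+r')-\psi(h)\ge2h\Big(1-\frac1{r'}\Big)+2h-1=2H+1-\frac{2q}r .$$

**The potential.** We move a pair of indices $(k,l)$, starting from $(0,0)$, and carry a scale $W\ge1$. Write
$$q=\frac{\Delta_{k,l}}W,\qquad r=\frac{A_k}W,\qquad R=D_{k,l}^2+2H(k-l)+C\ln W .$$
There are three stages, with potentials $R+\chi(q+r)$, $R+\psi(q+r)$ and $R+\xi(q)$, respectively. By (9), lowering $W$ increases neither of the last two. Set $W_l=B_l$ for $l<L$ and $W_L=1$, so that $G\ge W_0\ge\dots\ge W_L$. Since $A_K>1$, inequality (1) gives
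$$\Delta_{k+1,l}+A_{k+1}\le\Delta_{k,l}\quad(k<K),\qquad\Delta_{k,l+1}\le\Delta_{k,l}+B_l .\tag{14}$$

**Stage 1.** Set $W=G$, so that $r\le1$. The initial potential is at most $\delta^2+C\Lambda+c_0$. While $k<K$ and $q\ge h$, increase $k$ by one. By (14), the new value of $q+r$ is at most the old value of $q$. Since $\chi'(s)\ge2(2h-s)$ for $s>h$, inequality (3) bounds the change of the potential by
$$1-\frac{2q}r+2H-r(4h-2q-r)\le4h-2h\Big(r+\frac1r\Big)+r^2-1\le0 .$$
The first inequality holds because its left side is nonincreasing in $q$. If this stage ends with $k=K$, go directly to Stage 3.

**Stage 2.** Otherwise $q+r<h+1$. By (10), we may pass to the second potential, and then lower $W$ to $W_0$. While $k<K$, make the move in the following table, and then reset $W$ to $W_l$ for the new $l$. The last two columns follow from (3)–(5) and (14), and refer to the values before the reset.

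| Condition | Increase by one | Change of $R$ is at most | New $q+r$ is at most |
|---|---|---|---|
| $q<0$ | $l$ | $1+2q-2H$ | $q+r+1$ |
| $0\le q<h$ | $k$ and $l$ | $2q(1-1/r)$ | $q+1$ |
| $q\ge h$ | $k$ | $1-2q/r+2H$ | $q$ |

By (11)–(13), the potential never increases. If $l=L$ and $k<K$, then $q=\Delta_{k,L}\ge\Delta_{K,L}+1\ge H\ge h$, so only the third move occurs. Hence the first two moves are made only when $W=B_l$, and the stage ends with $k=K$ and $l\le L$.

**Stage 3.** By (10) and monotonicity, we may pass to the third potential, and then set $W=W_l$. While $l<L$ and $q\le H-1$, increase $l$ by one and reset $W$. By (4), (14) and (9), the change of the potential is at most
$$1+2q-2H+\xi(q+1)-\xi(q)=0 .$$
At the end $q\ge H-1$, because $q=\Delta_{K,L}$ when $l=L$. Thus $\xi(q)\ge c_0-H-1$. Comparing with the initial potential and using $\ln W\ge0$ proves (6).

If $\Delta_{K,L}=H-1$, then $\Delta_{K,l}/W_l\le H-1$ for every $l\le L$, so Stage 3 ends at $l=L$. ∎

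### C.6 Proof of Lemma B.4

**Gradients.** Identify $\mathbb R^2$ with $\mathbb C$, and put $\zeta(\tau)=\tau+\mathrm i\beta(\tau)$. Where $j$ is constant, so is $|\zeta-j|^2=w^2+\beta^2$. Thus $\zeta$ moves clockwise along finitely many circular arcs with integer centers, inside the open upper half-plane.

Subdivide these arcs by points $\zeta_0=\zeta(\tau_0),\dots,\zeta_N=\zeta(\tau_1)$, so that
$$\zeta_k-j_k=\exp(-\mathrm i\theta_k)(\zeta_{k-1}-j_k)\qquad(1\le k\le N)$$
with $j_k\in\mathbb Z$ and small $\theta_k>0$. Define unit vectors $u_0=1$ and $u_k=\exp(\mathrm i\theta_k)u_{k-1}$, and put $z_k=\zeta_ku_k$. Then
$$d_k:=z_{k-1}-j_ku_{k-1}=z_k-j_ku_k .$$
The values of $w$ at the two ends of the $k$th subarc are $w_k^-=\langle d_k,u_{k-1}\rangle$ and $w_k^+=\langle d_k,u_k\rangle$. They satisfy
$$w_k^-=w_k^+\cos\theta_k-\operatorname{Im}\zeta_k\,\sin\theta_k<w_k^+\cos\theta_k .$$
For a fine subdivision, $\cos\theta_k+w_k^-$ is positive and bounded away from zero. Define
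$$a_N=1,\qquad a_{k-1}=\frac{1+w_k^+}{\cos\theta_k+w_k^-}\,a_k,\qquad\nu_k=a_{k-1}u_{k-1}-a_ku_k .$$
Substitution gives
$$\langle\nu_k,u_k\rangle=a_k\,\frac{w_k^+\cos\theta_k-w_k^-}{\cos\theta_k+w_k^-}>0,\qquad\langle\nu_k,d_k+u_k\rangle=0.\tag{15}$$
In particular, $a_0>\dots>a_N=1$. Moreover,
$$\ln a_0=\sum_{k=1}^N\ln\frac{1+w_k^+}{1+w_k^-}+O\Big(\sum_k\theta_k^2\Big)=\int_{\tau_0}^{\tau_1}\frac{d\tau}{1+w}+O\big(\max_k\theta_k\big),$$
with constants independent of the subdivision. Fix a subdivision with $a_0<e^\Lambda$.

**Two polygonal paths.** Put $j_0=j_{N+1}=0$, $d_0=z_0$ and $d_{N+1}=z_N$. For integers $L_k>|j_k-j_{k+1}|$, $0\le k\le N$, to be chosen below, define
$$p_0=0,\qquad p_{k+1}=p_k-L_ku_k,\qquad p_k'=p_k-d_k .$$
Then $p'_{k+1}=p'_k-(L_k+j_k-j_{k+1})u_k$. So side $k$ of either path has direction $-u_k$ and positive integer length, and both paths have total length $K=\sum_kL_k$.

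Choose affine functions $\ell_0,\dots,\ell_N$ with $\nabla\ell_k=a_ku_k$ and
$$\ell_{k-1}-\ell_k=\langle\nu_k,\,\cdot-p_k\rangle\qquad(1\le k\le N).$$
Prolong the last side of one path by $|\tau_1|$, so that $\ell_N$ has the same value at the ends of both paths. Let $\ell_{N+1}$ be the constant function with that value, and define
$$f=\max\{\ell_0,\dots,\ell_{N+1}\}.$$
This function is convex, polyhedral and $e^\Lambda$-Lipschitz.

**Active pieces.** We claim that $f=\ell_k$ at all points of side $k$ at distance at least $1$ from the start of that side, on either path.

First, $\ell_k\ge\ell_l$ on the whole of side $k$ for all $l>k$. We use backward induction on $k$. At the end of side $k$, we have $\ell_k\ge\ell_{k+1}$, by (15) or by the choice of $\ell_{N+1}$. The induction hypothesis then gives $\ell_k\ge\ell_l$ at that point. Since $\|\nabla\ell_l\|<a_k$, the difference $\ell_k-\ell_l$ decreases along the side, so it is nonnegative throughout.

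Second, let $1\le k\le N$. By (15), at distance $s$ along side $k$ of either path,
$$\ell_{k-1}-\ell_k\le(1-s)\langle\nu_k,u_k\rangle .$$
This is nonpositive for $s\ge1$, and at the end of the side it tends to $-\infty$ as $L_k\to\infty$. The total length of the later sides does not depend on $L_k$. Choosing $L_N,L_{N-1},\dots,L_0$ in this order, we can therefore ensure that $\ell_{k-1}\le\ell_k$ on all later sides as well. Chaining these inequalities proves the claim.

**The runs.** At the points covered by the claim, $a_ku_k$ is a subgradient, and $a_k\ge1$. By Fact B.1, the runs from $x_0=p_0$ and $y_0=p_0'$ follow the two paths in unit steps. Hence $x_0-y_0=z_0$ and $x_K-y_K=z_N$.

At the end of each path, $\partial f$ contains the segment $[0,u_N]$. Thus a final step of length less than $1$ on the prolonged side also satisfies Fact B.1. Both ends are minimizers, and the runs stay there. Their difference is the component of $z_N$ orthogonal to $u_N$, which has length $\beta(\tau_1)$. ∎

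### C.7 Proof of Lemma B.5

Divide $[\tau_0,\tau_1]$ into finitely many intervals $I$ of length at most $\varepsilon\eta^2$, such that $j_I=\lceil\tau-\eta\rceil$ is constant on the interior of each. Set $j=j_I$ on an initial part of $I$ and $j=j_I-1$ on the rest. Then $w\in[\eta-1,\eta]$ on the first part and $w\in[\eta,\eta+1]$ on the second. By continuity, the switching point can be chosen so that $w$ has mean $\eta$ on $I$. Since the smaller values come first, the first integral inequality follows.

Let $u\in[\eta,\eta+1]$ be the value of $1+\tau-j_I$ at the left end of $I$, and define the affine function
$$g(s)=\frac{2u+1-s}{u(u+1)} .$$
The difference $1/s-g(s)$ vanishes at $u$ and $u+1$, and it is $\eta^{-2}$-Lipschitz on $[\eta,\infty)$. On $I$, the value $1+w$ is within $\varepsilon\eta^2$ of $u$ or of $u+1$. The mean of $1/(1+w)$ on $I$ is therefore at most $g(1+\eta)+\varepsilon$. Finally, $g(1+\eta)\le1/(\eta+\frac12)$, because
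$$u(u+1)-(2u-\eta)\big(\eta+\tfrac12\big)=(u-\eta)^2+\tfrac\eta2>0 .\qquad∎$$

### C.8 Proof of Corollary 4.10

Consider a TRPPM step from $x$ to $u$ with regularization $\lambda_0>0$. We claim that if $\|x-u\|=t$, or if $u$ is a minimizer, then the same step is taken for every $\lambda\in[0,\lambda_0]$.

In the first case, Fact B.1 applies with a larger multiplier $c$. The nonzero subgradient parallel to $x-u$ also makes $u$ the unique minimizer of $f$ on the ball. In the second case, $\partial f(u)$ contains the segment $[0,\lambda_0(x-u)]$, so Fact B.1 applies with $c=0$. Moreover, $\langle x-u,z-u\rangle\le0$ for every minimizer $z$, so $u$ is the minimizer nearest to $x$.

1. Every step constructed in Lemma B.4 is of one of these two types, so the runs are also runs of BPM. Dividing $f$ by its Lipschitz constant does not change BPM. Now take $\Lambda$ large in the lower bound of Theorem 4.9.

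2. Take $\lambda_0=\alpha/t$. By convexity and the growth condition, every subgradient at a non-minimizer has norm at least $\alpha$. A step with $\|x-u\|<t$ produces the subgradient $\lambda_0(x-u)$ of norm less than $\alpha$, so it ends at a minimizer. By the claim, the runs for $\lambda$ and $\lambda_0$ coincide. Apply Theorems 4.6 and 4.9 with $\lambda_0$. ∎
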